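# HEAD WIDTH VERSUS EVALUATION BUDGET: A WORST-CASE $\sqrt{d/k}$ LAW, UP TO LOGARITHMS, FOR FLOW MODELS EXACT TO ROUND-OFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Few-step samplers for diffusion and flow models often pair a frozen velocity field with a head that supplies a few scalars per step, such as solver coefficients and timesteps. We determine how many evaluations such a head can save in the worst case. The head may have any size and may know the data law and the seed. Only its output is limited, to an average of $k$ numbers of $b$ bits per step, where $b\ge 2\log_2 d$. At every state of norm at most $2^b$, the model returns the true log-density and low-order posterior moments, which determine the velocity and acceleration, up to independent Gaussian round-off of size $2^{-b}$. For Gaussian-smoothed data in $\mathbb R^d$ with second moment $O(d)$, we prove that $\Omega(\sqrt{d/(kb^3)})$ steps are necessary in the worst case. This holds even for small constant per-coordinate Wasserstein error and with $2^b$ parallel evaluations per step. Conversely, $O(\sqrt{d/k}\,\log d)$ steps suffice for small constant total variation error. At logarithmic precision the bounds match up to logarithms for all $1\le k\le d$. In particular, no two-coefficient head and no timestep schedule improves the exponent $1/2$, even when both are optimized separately for every sample.

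## 1 INTRODUCTION

Sampling from a diffusion or flow model requires a sequence of network evaluations, and the length of that sequence dominates the cost. A common remedy keeps the network frozen and learns a small amount of side information that tells the integrator how to use it. In residual-guided sampling (Anonymous, 2027), a head predicts two coefficients that approximate the reverse acceleration in the state-velocity span, and the remaining residual determines the timestep grid. At the other extreme, a head with a data-dimensional output can replace the integrator, as in distillation. This raises a question that an error bound for one integrator cannot answer: how does the attainable number of evaluations depend on the number of scalars that the head supplies?

Existing lower bounds leave this question open. Xun & Price (2026) show that about $\sqrt d$ evaluations are necessary by hiding the one informative noise level, but a head can name that level with a single scalar. Kou & Wang (2026) prove that about $d^{1/3}$ parallel rounds are necessary for near-isotropic data. Both arguments use a model that is accurate on average and deliberately wrong at atypical states. They do not rule out a much faster sampler that combines a correct model with a well-chosen head.

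We prove that, for a model exact to round-off at logarithmic precision, the worst-case number of evaluations is $\sqrt{d/k}$ up to logarithms, where $k$ is the number of head outputs per step. The lower bound places no restriction on how these outputs are computed. It therefore covers offline fitting, instance-aware schedules, and exhaustive per-sample search. It also concerns sample quality directly: below the threshold, with high probability, no output of the head leads to a point near the bulk of the data.

The hard data law encodes cliques of a random graph. The model can suggest a vertex compatible with a clique that the sampler already holds, but suggestions obtained in the same round are usually incompatible with each other. We reduce every evaluation, including those at atypical states, to draws from a combinatorial oracle. We then show that the expected number of cliques known to the sampler grows slowly. The resulting success probability is small enough to survive a union bound over all outputs of the head.

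## 2 RELATED WORK

Learned solvers fit scalar coefficients (Shaul et al., 2024; Frankel et al., 2025), global schedules (Sabour et al., 2024), or instance-dependent times (Zhou et al., 2024; Yuan et al., 2026). GENIE learns a data-dimensional derivative head (Dockhorn et al., 2022). Kim et al. (2026) and Anonymous (2027) identify the out-of-span residual as a local error that scalar coefficients cannot remove. Our bound concerns the final sample and does not require the sampler to follow any trajectory.

For general data, Benton et al. (2024) prove a nearly linear evaluation bound, and Chen et al. (2026) improve it to $\widetilde O(\sqrt d)$ for sufficiently accurate scores. Their matching lower bound, like that of Xun & Price (2026), hides the critical window of a random code. They also announce extensions to stronger oracles in a separate manuscript, which we have not examined. We borrow random codes and their critical windows from this line of work, but all windows in our construction are public.

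For parallel sampling, Anari et al. (2025) obtain about $\sqrt d$ rounds for bounded data. The $d^{1/3}$ lower bounds of Anari et al. (2024), for counting oracles, and Kou & Wang (2026), for approximate scores, expose one block at a time. We take staggered code rates from Kou & Wang. Their blocks need disjoint windows, which leads to the exponent $1/3$. Our windows overlap, and the sequential dependence comes from the data law itself.

Several of our tools are classical. The distinction between rigid and safe extensions comes from random graph theory (Shelah & Spencer, 1988; Spencer, 1990), and Feige et al. (2020) study clique search with limited adaptivity. We also use a simple case of the Harris (1960) inequality and the Kruskal–Katona theorem (Kruskal, 1963; Katona, 1968). Our upper bound is the channel-simulation scheme of diffusion-based compression (Ho et al., 2020; Theis et al., 2022). We include it to show that the lower bound is sharp.

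## 3 METHOD

### 3.1 PROBLEM SETTING: EVALUATIONS AND HEADS

Fix a smooth interpolant $X_t=\alpha(t)X_0+\sigma(t)\xi$ on $[0,T]$, with $\xi\sim N(0,I_d)$, $\alpha(0)=\sigma(T)=1$, $\alpha(T)=\sigma(0)=0$, and $\alpha^2+\sigma^2>0$. Let $p_t$ be the density of $X_t$. A data law $p_{\rm data}$ is *admissible* if it is the law of
$$X_0=Y+\varepsilon_0\xi',\qquad \mathbb E\|Y\|^2\le 9d,\qquad \varepsilon_0:=1/500,$$
where $\xi'$ is an independent standard Gaussian. With $\varsigma^2:=\sigma^2+\varepsilon_0^2\alpha^2$, the population velocity is
$$v^*(z,t)=\frac{\dot\varsigma}{\varsigma}\,z+\Big(\dot\alpha-\alpha\frac{\dot\varsigma}{\varsigma}\Big)\mathbb E[Y\mid X_t=z].\tag{1}$$
Its Jacobian and the reverse acceleration are explicit polynomials in $z$ and the posterior moments of degree at most three.

Let $d\ge2$. Fix a degree $r\ge3$ and a precision $b\ge2\log_2d$. An *evaluation* at $(z,t)$, with $\|z\|\le2^b$, returns $\log p_t(z)$ and all moments $\mathbb E[Y^\beta\mid X_t=z]$ for multi-indices $|\beta|\le r$. Each returned number carries independent $N(0,4^{-b})$ round-off.

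An *$N$-round sampler with head budget $H$* is a randomized algorithm that reads a string $h\in\{0,1\}^H$, makes $N$ adaptive rounds of at most $2^b$ evaluations each, and outputs $\widehat X\in\mathbb R^d$. Its computation is unrestricted, but it learns about the data law only through $h$ and the evaluations. A *head* is any measurable rule that selects $h$ from the data law, the sampler's random tape, and the round-off variables. This includes heads that observe the state and respond during the run. An average of $k$ scalars per round corresponds to $H=kNb$.

Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $r$ and the interpolant unless stated otherwise.

### 3.2 THE TRADEOFF BETWEEN HEAD WIDTH AND EVALUATIONS

**Theorem 1** (Lower bound for every head)**.** *There is $c>0$ with the following property. Suppose $N\ge1$ and $N^2b^3\le cd$, and set $\mathcal H:=cd/(Nb^2)$. There is a random admissible law $p_{\rm data}$, with an associated set $\mathcal X\subset\mathbb R^d$, such that the following holds for every $N$-round sampler with head budget $H\le\mathcal H$. With probability at least $1-e^{-\mathcal H}$ over the law, simultaneously for all heads,*
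$$p_{\rm data}(\mathcal X)\ge1-e^{-\mathcal H},\qquad \mathbb P\big(\operatorname{dist}(\widehat X,\mathcal X)\le\sqrt d/250\big)\le e^{-\mathcal H}.\tag{2}$$

Appendix A.5 gives the proof. Since $\mathcal H\ge Nb$, we have $e^{-\mathcal H}\le d^{-2}$. Thus (2) gives total variation error at least $1-2d^{-2}$. Testing against $\min\{\operatorname{dist}(\cdot,\mathcal X),\sqrt d/250\}$ gives $W_1$ error at least $\sqrt d/500$.

**Proposition 2** (Matching sampler)**.** *For $\log(d/\varepsilon_0^2)\le N\le d$ and $H\ge1$, there is an $N$-round sampler with head budget $H$ and one evaluation per round such that, for every admissible law, some head achieves total variation error at most*
$$C\,\frac{N+d\log^2d/N}{H}+\frac Cd .$$

Appendix A.6 gives the proof. Let $N^*(d,k)$ be the least $N$ for which one $N$-round sampler with budget $kNb$ achieves total variation error at most $1/10$ on every admissible law, using a head chosen for that law.

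**Corollary 3** (Width law)**.** *For all sufficiently large $d$, all $b\ge2\log_2d$, and $1\le k\le d$,*
$$c\,\sqrt{\frac{d}{k\,b^3}}\ \le\ N^*(d,k)\ \le\ \Big\lceil2\sqrt{d/k}\,\log d\Big\rceil .$$

Indeed, both conditions of Theorem 1 hold when $N^2kb^3\le cd$. For the stated upper value of $N$, the error in Proposition 2 is $O(1/b+1/d)$.

### 3.3 A DATA LAW BUILT FROM CLIQUES

The construction uses an integer $\kappa=O(b)$ and a mesh $\zeta=2^{-O(b)}$, both fixed in Appendix A.2. Set
$$\lambda:=900\kappa,\qquad K:=N\lambda,\qquad n:=K\lambda,\qquad m:=\lfloor d/(Kn)\rfloor .\tag{3}$$
For small $c$, the hypothesis of Theorem 1 gives $m\ge1$, and hence $mKn\ge d/2$. Divide the first $mKn$ coordinates into $m$ *groups*. Each group contains $K$ *blocks* of dimension $n$, with ranks $1,\dots,K$.

Tile each block by cubes of side $\zeta$. A *vertex* is a cube, in a specified block, that meets the centered ball of radius $2\sqrt n$. The random graph $G$ consists of the following independent Bernoulli variables:

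- A vertex $u$ in a block of rank $i$ is *present* with probability $q_u:=e^{i\lambda}\zeta^n$.
- Two vertices in different blocks of the same group are *joined* with probability $e^{-\kappa}$.

A *pattern* is a set with at most one vertex per block. It is a *clique* if all its vertices are present and any two in the same group are joined. The empty pattern is a clique. Let $\chi_A$ indicate that $A$ is a clique, and let $P_A:=\mathbb E\chi_A$. Let $Q_A\subset\mathbb R^d$ be the set of points whose blocks lie in the cubes specified by $A$.

Write $\phi_\omega$ for the density of $N(x,\tau I_d)$, where $\omega=(x,\tau)$, and put $\omega_0=(0,1)$. The law of $Y$ is
$$\mu(dy)\ \propto\ \phi_{\omega_0}(y)\sum_A\frac{\chi_A}{P_A}\mathbf 1_{Q_A}(y)\,dy.\tag{4}$$
In each mixture component, a block is either standard Gaussian or has norm at most $3\sqrt n$. Hence $\mathbb E\|Y\|^2\le9d$ for every $G$.

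The posterior of $Y$ given $X_t=z$ is obtained by replacing $\omega_0$ in (4) with
$$\omega=\Big(\frac{\alpha z}{\alpha^2+\varsigma^2},\ \frac{\varsigma^2}{\alpha^2+\varsigma^2}\Big)\in\Omega:=\{\|x\|\le C2^b\}\times\Big[\frac{\varepsilon_0^2}{1+\varepsilon_0^2},\,1\Big].$$
Denote this posterior by $\pi_\omega$. Suppressing $\omega$, let $g_u$ be the Gaussian mass of the cube $u$, and define
$$g_A:=\prod_{u\in A}g_u,\qquad W_A:=g_A/P_A,\qquad Z:=\sum_A\chi_AW_A .$$
Then $\pi_\omega=Z^{-1}\sum_A\chi_AW_A\,\gamma_A$, where $\gamma_A$ is $N(x,\tau I_d)$ conditioned on $Q_A$.

### 3.4 FROM EVALUATIONS TO CORES

Most vertices have so little posterior weight that their contributions average out. We isolate the remaining ones as follows. Put $\ell_u:=\log(g_u/q_u)$, and let $e(A)$ count the pairs in $A$ that share a group. Define
$$f(A):=\log W_A+\kappa|A|=\sum_{u\in A}(\ell_u+\kappa)+\kappa\,e(A).\tag{5}$$
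A pattern $A$ is *rigid* if $f(A')\le f(A)$ for all $A'\subset A$. A set $E$ disjoint from $A$ is *safe over $A$* if $A\cup E$ is a pattern and $f(A\cup I)<f(A)$ for every nonempty $I\subset E$. Set
$$\Sigma_A:=\sum_{E\text{ safe over }A}g_E\ \ge1,\qquad \widetilde Z:=\sum_{A\text{ rigid}}\chi_AW_A\Sigma_A .$$
A *core call* at $\omega$ returns a rigid pattern $A$ with probability $\chi_AW_A\Sigma_A/\widetilde Z$, using fresh randomness. Rigidity, safety, $W_A$, and $\Sigma_A$ do not depend on $G$.

**Proposition 4** (Simulation by core calls)**.** *One can choose $M=2^{O(b)}$ and $\kappa=O(b)$, with $e^\kappa\ge\Lambda^2$ for $\Lambda:=35Md^2$, and an event $\mathcal R$ with $\mathbb P(G\in\mathcal R)\ge1-2^{-d}$, such that the following holds. For every $N$-round sampler and every fixed $h$, there is an algorithm that accesses $G$ only through $N$ rounds of $M$ core calls and whose output $\widetilde X$ satisfies*
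$$\mathbb P(\widehat X\in\mathcal B\mid G)^2\le2\,\mathbb P(\widetilde X\in\mathcal B\mid G)$$
*for all $G\in\mathcal R$ and all Borel sets $\mathcal B$.*

Appendices A.1 and A.2 give the proof. The comparison has no additive error, so it preserves exponentially small probabilities.

### 3.5 GROWTH OF THE KNOWN CLIQUES

For a vertex set $R$, let $\Psi(R)$ be the number of cliques contained in $R$.

**Proposition 5** (Clique growth)**.** *With the parameters above, let $R_N$ be the union of all replies received by any algorithm that makes $N$ rounds of $M$ core calls. Averaging over $G$ and the run,*
$$\mathbb E\,\Psi(R_N)\le(2\Lambda)^{mN}.$$

Appendices A.3 and A.4 give the proof. A point near the data identifies a clique of size $mK/4$, which has $2^{mK/4}$ subcliques. Since $K$ is much larger than $N\log\Lambda$, this happens with probability $e^{-\Omega(mK)}$. By (3), $mK=\Omega(d/(Nb^2))$, which is the head budget in Theorem 1.

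### 3.6 CONNECTIONS AND SCOPE

Three features of (4) replace the adversarial score errors of earlier lower bounds. First, every block has a Gaussian alternative, so an atypical state need not reveal its nearest codeword. Second, vertices have constant intensity with respect to Lebesgue measure. The critical window of a block is then tied to the common variance $\tau$, and the sampler cannot align all windows by choosing $z$. Third, the rate spacing $\lambda$ exceeds the pair interaction $\kappa$, which makes it unlikely that the posterior condenses on many new vertices at once. Appendix A.8 discusses the limitations of the model.

## 4 CONSEQUENCES FOR TUNED SAMPLERS

**Structured acceleration.** The sampler of Anonymous (2027) starts from a Gaussian seed $y_N$ and iterates
$$y_i=y_{i+1}-\Delta_iv_{i+1}+\tfrac{\Delta_i^2}{2}\big(\mathsf A_iy_{i+1}+\mathsf B_iv_{i+1}\big),\qquad \Delta_i=t_{i+1}-t_i,\tag{6}$$
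where $v_{i+1}$ is the velocity at $(y_{i+1},t_{i+1})$.

**Corollary 6** (Reach of the state-velocity span)**.** *In each case below there are an admissible law and a set $\mathcal X$ with $p_{\rm data}(\mathcal X)\ge1-d^{-2}$ for which the stated conclusion holds.*

*(a) Let $N\le c\sqrt d/b^{3/2}$, with velocities computed from evaluations through (1). With probability at least $1-d^{-2}$ over the seed and round-off, no choice of $b$-bit coefficients and times, with states of norm at most $2^b$, brings $y_0$ within $\sqrt d/250$ of $\mathcal X$.*

*(b) Fix $a\ge1$, let $N\le c_a(d/\log^3d)^{1/5}$, and use $v^*$ in exact real arithmetic without round-off. With probability at least $1-2d^{-2}$ over the seed, no choice of real coefficients and times, with $|\mathsf A_i|,|\mathsf B_i|,\|y_i\|\le d^a$, brings $y_0$ within $\sqrt d/500$ of $\mathcal X$.*

Appendix A.7 gives the proof. Because the choices may depend on the seed, no fitting loss or scheduling objective avoids this obstruction.

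**Solvers with memory.** Part (a) extends, with a different constant, to solvers with any fixed number of coefficients per step, including Heun-type and Adams–Bashforth-type updates. A solver that weights all earlier velocities has $k=O(N)$. Theorem 1 then requires $N=\Omega(d^{1/3}/b)$, even if the whole coefficient table is optimized per sample.

**Parallel sampling.** Taking $H=0$ and $b=\Theta(\log d)$ shows that $\widetilde\Omega(\sqrt d)$ rounds are necessary with polynomially many evaluations per round. This raises the exponent $1/3$ of Kou & Wang (2026) to $1/2$, for a model that is exact to round-off and also reports the log-density.

## 5 CONCLUSIONS

For a model exact to round-off at logarithmic precision, a head with $k$ scalar outputs per step leads to a worst-case budget of $\sqrt{d/k}$ evaluations, up to logarithms. Scalar coefficient heads and schedules lie at one end of this law, and data-dimensional heads lie at the other. Enlarging the head or training it longer cannot improve the worst-case exponent while its output width stays fixed. A guarantee that a scalar head needs only a few evaluations must therefore use further structure of the data.

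## A APPENDIX

### A.1 CORES AND SAFE EXTENSIONS

Fix $\omega$. By (5), $f$ is supermodular on the subsets of any pattern:
$$f(A\cup A')+f(A\cap A')\ge f(A)+f(A').$$

**Lemma 7** (Decomposition)**.**

*(i) Every pattern is uniquely a disjoint union $A\cup E$ with $A$ rigid and $E$ safe over $A$. We call $A$ its core.*

*(ii) If $E$ is safe over $A$, so are its subsets, and $W_{A\cup E}\le e^{-\kappa|E|}W_A$.*

*(iii) If $A'\subset A$, then $\Sigma_A\le\Sigma_{A'}$.*

*Proof.* Among the subsets of a pattern, the maximizers of $f$ are closed under union. The largest maximizer is rigid, and its complement is safe over it. Conversely, suppose $A$ is rigid and $E$ is safe over $A$. For $S\subset A\cup E$,
$$f(S)\le f(S\cup A)+f(S\cap A)-f(A)\le f(S\cup A)\le f(A),$$
and the last inequality is strict unless $S\subset A$. So $A$ is the largest maximizer, which proves (i). Part (ii) follows from the definitions. For (iii), supermodularity gives $f(A'\cup I)-f(A')\le f(A\cup I)-f(A)$, so a set safe over $A$ is safe over $A'$. □

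For $E$ safe over $A$, take the product of the Bernoulli variables that occur in $\chi_{A\cup E}$ but not in $\chi_A$, and let $X_E$ be this product divided by its mean. Then
$$\chi_{A\cup E}W_{A\cup E}=\chi_AW_A\,g_EX_E.\tag{7}$$

**Lemma 8** (Safe extensions average out)**.** *Fix a pattern $A$ and numbers $|c_E|\le L$, and let $F:=\sum_{E\text{ safe over }A}g_Ec_EX_E$. For every even $\nu\ge2$ with $\nu de^{-\kappa}\le1/2$,*
$$\mathbb P\Big(|F-\mathbb EF|>8\nu\sqrt{2\nu de^{-\kappa}}\;L\Sigma_A\Big)\le2^{-\nu}.$$

*Proof.* Expand $\mathbb E(F-\mathbb EF)^\nu$ over tuples $(E_1,\dots,E_\nu)$. If some $E_j$ is disjoint from all the others, then $X_{E_j}$ is independent of the other factors and the term vanishes. Every remaining tuple can be reordered so that at least $\nu/2$ of its sets meet an earlier set: list each component of the intersection graph in a connected order. Restricting to such orders costs a factor at most $\nu!$.

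Adding a factor $X_E$ to a product of such factors cannot decrease its mean. With $I_j:=E_j\cap\bigcup_{i<j}E_i$, this gives
$$\Big|\mathbb E\prod_j(X_{E_j}-1)\Big|\le2^\nu\,\mathbb E\prod_jX_{E_j}\le2^\nu\prod_j\frac{P_A}{P_{A\cup I_j}} .$$
The last inequality holds because every variable of $X_{E_j}$ that occurred earlier also occurs in $X_{I_j}$.

Fix $E_1,\dots,E_{j-1}$ and sum $g_{E_j}P_A/P_{A\cup I_j}$ over $E_j$. The sets with $I_j=\emptyset$ contribute at most $\Sigma_A$. By Lemma 7(ii), those with $I_j=I\ne\emptyset$ contribute at most
$$\frac{g_IP_A}{P_{A\cup I}}\Sigma_A=\frac{W_{A\cup I}}{W_A}\Sigma_A\le e^{-\kappa|I|}\Sigma_A .$$
Here $I$ ranges over subsets of a set of size at most $\nu d$. These contributions therefore total at most $((1+e^{-\kappa})^{\nu d}-1)\Sigma_A\le2\nu de^{-\kappa}\Sigma_A$.

There are at most $2^\nu$ choices of the indices with $I_j\neq\emptyset$. Consequently,
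$$\mathbb E(F-\mathbb EF)^\nu\le\big(4\nu\sqrt{2\nu de^{-\kappa}}\,L\Sigma_A\big)^\nu,$$
and Markov's inequality completes the proof. □

### A.2 PROOF OF THE SIMULATION PROPOSITION

All bounds of the form $2^{O(b)}$ below use only $N,n,K\le d\le2^{b/2}$. They do not depend on $\kappa$, which is chosen last.

Choose $\zeta=2^{-O(b)}\le1/100$ so that, for every $\omega\in\Omega$, the Gaussian log-density of a block varies by at most $1$ on each vertex cube. This is possible because its gradient there has norm $2^{O(b)}$. Note that $q_u\le(e\zeta)^n<1$.

**Step 1: Every returned number is an average of moments.** Under $\gamma_A$, each coordinate is either Gaussian or bounded by $3\sqrt n$. Its moments of degree at most $r+2$ are therefore at most $(d+\|x\|)^C$. The same holds for the mixture $\pi_\omega$. Moreover,
$$\nabla_\omega\pi_\omega(y^\beta)=\operatorname{Cov}_{\pi_\omega}\big(y^\beta,\nabla_\omega\log\phi_\omega(y)\big),$$
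and $\nabla_\omega\log\phi_\omega$ is quadratic in $y$. Thus, for every $G$ and $|\beta|\le r$,
$$|\gamma_A(y^\beta)|,\quad|\pi_\omega(y^\beta)|,\quad\|\nabla_\omega\pi_\omega(y^\beta)\|\ \le\ (d+\|x\|)^C.\tag{8}$$
For the log-density, let $\omega_s$ run along the segment from $\omega_0$ to $\omega$. Since $p_t(z)=\phi_{(0,\alpha^2+\varsigma^2)}(z)Z(\omega)/Z(\omega_0)$,
$$\log p_t(z)=\log\phi_{(0,\alpha^2+\varsigma^2)}(z)+\int_0^1\pi_{\omega_s}\big(\partial_s\log\phi_{\omega_s}\big)\,ds .$$
Hence there is $L=2^{O(b)}$ that bounds (8) on $\Omega$ and such that every returned number, before round-off, has the form
$$\theta=L\,\mathbb E_{(\omega,\beta,s)}\big[s\,\pi_\omega(y^\beta)\big].\tag{9}$$
The expectation is over a distribution on $\Omega\times\{|\beta|\le r\}\times[-1,1]$ that depends on the request but not on $G$.

**Step 2: Core calls estimate all moments.** Let $D=2^{O(b)}$ bound the number of reals returned in a run, and put $\delta:=2^{-b}/(2\sqrt D)$. Take a net $\Omega'\subset\Omega$ that contains $\omega_0$ and has mesh $\delta/(2L^2)$. For $\omega\in\Omega'$, define
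$$F_{A,\beta}:=\sum_{E\text{ safe over }A}g_E\,\gamma_{A\cup E}(y^\beta)\,X_E,\qquad \bar c_{A,\beta}:=\mathbb EF_{A,\beta}/\Sigma_A .$$
The numbers $\bar c_{A,\beta}$ do not depend on $G$. They satisfy $|\bar c_{A,\beta}|\le L$ and $\bar c_{A,0}=1$. Let $\mathcal R$ be the event that
$$|F_{A,\beta}-\mathbb EF_{A,\beta}|\le\frac{\delta}{8L^2}\Sigma_A\quad\text{for all }\omega\in\Omega',\ A,\ |\beta|\le r.\tag{10}$$
There are $2^{O(bd)}$ such triples. Lemma 8 with a sufficiently large even $\nu=O(bd)$ gives $\mathbb P(\mathcal R)\ge1-2^{-d}$, provided $\kappa$ is a sufficiently large multiple of $b$. Set $M:=D\lceil L^4/\delta^2\rceil$, and enlarge $\kappa=O(b)$ so that $e^\kappa\ge\Lambda^2$.

By Lemma 7(i) and (7),
$$\pi_\omega(y^\beta)=\frac{\sum_{A\text{ rigid}}\chi_AW_AF_{A,\beta}}{\sum_{A\text{ rigid}}\chi_AW_AF_{A,0}} .$$
On $\mathcal R$, replacing each $F$ by its mean changes the numerator and denominator by at most $\delta\widetilde Z/(8L^2)$ each. The ratio therefore changes by at most $\delta/(2L)$. The new ratio is exactly the mean of $\bar c_{A,\beta}$ when $A$ is the reply to a core call.

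To estimate (9), draw $(\omega,\beta,s)$, round $\omega$ to $\Omega'$, make a core call, and compute $Ls\,\bar c_{A,\beta}$. On $\mathcal R$, this estimate has bias at most $\delta$ and magnitude at most $L^2$. The average $\hat\theta$ of $\lceil L^4/\delta^2\rceil$ independent copies has variance at most $\delta^2$. The simulating algorithm runs the sampler and answers with $\hat\theta+N(0,4^{-b})$. Each round of evaluations uses one round of at most $M$ core calls.

**Step 3: Change of measure.** Fix $G\in\mathcal R$ and a request. Let $\psi$ be the $N(0,4^{-b})$ density and $\theta':=\mathbb E\hat\theta$. By Jensen's inequality, the simulated answer has density
$$\mathbb E\,\psi(w-\hat\theta)\ge\psi(w-\theta')\,e^{-4^b\delta^2/2}.$$
Therefore
$$\int\frac{\psi(w-\theta)^2}{\mathbb E\,\psi(w-\hat\theta)}\,dw\le e^{4^b\delta^2/2+4^b(\theta-\theta')^2}\le e^{3/(8D)}.$$
Integrate the at most $D$ answers one at a time, starting with the last. The likelihood ratio of the real transcript to the simulated one then has second moment at most $e^{3/8}\le2$. Cauchy–Schwarz proves Proposition 4. □

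### A.3 TWO COUNTING LEMMAS

In this subsection all patterns lie in one group.

**Lemma 9** (Few vertices condense together)**.** *For every $\omega\in\Omega$ and every pattern $S$,*
$$\sum_{E}2^{|E|}\,g_E\Big(\frac{W_{S\cup E}}{W_S}\Big)^{-1/\kappa}\le2,$$
*where $E$ ranges over the sets disjoint from $S$ for which $S\cup E$ is a rigid pattern.*

*Proof.* We first show that, for every real $a$,
$$\sum_ug_u\mathbf 1\{a\le\ell_u<a+1\}\le\frac9\lambda=\frac1{100\kappa}.\tag{11}$$
Draw a point from the Gaussian of the block of rank $i$. Its log-density is $-\frac n2\log(2\pi\tau)-\Gamma$, where $\Gamma\sim\mathrm{Gamma}(n/2,1)$ regardless of $x$. If the point lies in the cube $u$, then $\ell_u+i\lambda$ is within $1$ of this value. The left side of (11) is thus at most
$$\sum_i\mathbb P\big(\Gamma\in[a'-i\lambda,\ a'-i\lambda+3]\big)$$
for some $a'$ independent of $i$. The density of $\Gamma$ is unimodal and, by Stirling's formula, at most $n^{-1/2}\le1/\lambda$. Its sum along any progression of spacing $\lambda$ is therefore at most $1/\lambda+2n^{-1/2}\le3/\lambda$. This proves (11).

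Now suppose $|E|=j\ge1$ and $A=S\cup E$ is rigid. For $u\in E$, rigidity gives
$$w_u:=\ell_u+\kappa(|S|+j)=f(A)-f(A\setminus u)\ge0 .$$
It also gives
$$J:=f(A)-f(S)=\sum_{u\in E}w_u-\kappa\binom j2\ge0 .$$
Since $W_A/W_S=e^{J-\kappa j}$,
$$\Big(\frac{W_A}{W_S}\Big)^{-1/\kappa}=e^{\,j-J/\kappa}\le e^{\,j-J/(\kappa j)}\le e^{3j/2}\prod_{u\in E}e^{-w_u/(\kappa j)} .$$
Summing (11) over unit intervals gives
$$\sum_ug_u\mathbf 1\{w_u\ge0\}\,e^{-w_u/(\kappa j)}\le\frac{2\kappa j}{100\kappa}=\frac j{50}.$$
The sets of size $j$ therefore contribute at most
$$\frac{2^je^{3j/2}}{j!}\Big(\frac j{50}\Big)^j\le\Big(\frac{e^{5/2}}{25}\Big)^j\le2^{-j}.$$
The empty set contributes at most $1$. □

The next lemma controls evaluations that spread the posterior over many known cliques.

**Lemma 10** (Mixtures of known cliques)**.** *Let $\mathcal C$ be a nonempty finite family of sets of size at most $K$, closed under taking subsets. For every probability vector $\rho$ on $\mathcal C$,*
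$$\sum_{S\in\mathcal C}2^{|S|}\rho_S^{1-1/\kappa}\le4(K+1)|\mathcal C| .$$

*Proof.* Let $n_s$ count the members of size $s$. By Hölder's inequality, the left side is at most $\sum_{s=0}^K2^sn_s^{1/\kappa}$. We bound each nonzero term by $4|\mathcal C|$.

The Kruskal–Katona theorem implies that, if $n_s\ge\binom js$ for an integer $j\ge s$, then $n_i\ge\binom ji$ for all $i\le s$. Take the largest such $j$ in $[s,2s]$. Then
$$|\mathcal C|\ge\sum_{i\le s}\binom ji\ge2^{j-1}.$$
If $j<2s$, then $n_s<\binom{j+1}s\le(K+1)^{j+1-s}$. Since $\kappa\ge\log_2(K+1)$, we obtain $2^sn_s^{1/\kappa}\le2^{j+1}\le4|\mathcal C|$. If $j=2s$, then $2^s\le\sqrt{2|\mathcal C|}$ and $n_s^{1/\kappa}\le\sqrt{|\mathcal C|}$, which also suffices. □

### A.4 PROOF OF THE CLIQUE GROWTH BOUND

Fix the algorithm's internal randomness. The calls of a round are then determined by the replies from earlier rounds.

**Step 1: The conditional law of the graph.** A *record* lists the replies from all completed rounds and from a prescribed subset of the calls in the current round. It also lists the values of a set of Bernoulli variables determined by these replies. This set must include the variables in $\chi_A$ for each listed reply $A$.

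For $G$ consistent with the listed values, the probability of the record is the product of $W_A\Sigma_A/\widetilde Z$ over the listed calls. Unlisted calls of the current round sum out. Only the denominators depend on $G$, and they are nondecreasing in every variable. Setting unlisted variables to one can therefore only lower this likelihood. Bayes' rule gives the following property.

> (★) Given a record, the probability that specified unlisted variables all equal one is at most its prior value.

The function $f$ is additive over groups, so rigidity and safety can be checked group by group. Hence $\chi_A$, $W_A$, $\Sigma_A$, $\widetilde Z$, and $\Psi$ factor over groups. Given the record of the completed rounds, the groups are independent, together with their parts of the next replies. It suffices to show that one round multiplies the conditional mean of $\Psi$ in one group by at most $2\Lambda$. From now on, all objects refer to one group.

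**Step 2: One call.** Condition on a record whose replies have union $R$ and which lists exactly the vertex and edge variables inside $R$. Let $A$ be the reply to one more call of the current round. We claim that
$$\mathbb E\,\Psi(R\cup A)\le35K\,\Psi(R).\tag{12}$$

Let $\mathcal C$ be the family of cliques in $R$, which the record determines. Decompose each $S\in\mathcal C$ into its core and a safe set. By Lemma 7,
$$\sum_{S\in\mathcal C}W_S\Sigma_S\le(1+e^{-\k\kappa})^{|R|}\,\widetilde Z\le2\widetilde Z,$$
because $|R|\le NMK\le\Lambda$ and $e^\kappa\ge\Lambda^2$. Let $\rho_S\propto W_S\Sigma_S$ be the corresponding probability vector on $\mathcal C$.

Consider a possible reply $S\cup E$, with $S\in\mathcal C$ and $E\cap R=\emptyset$. By (★), it is a clique with conditional probability at most $P_{S\cup E}/P_S$. If it is a clique, Lemma 7(iii) shows that the call returns it with probability at most
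$$\min\Big\{1,\ 2\rho_S\frac{W_{S\cup E}}{W_S}\Big\}\le2\Big(\rho_S\frac{W_{S\cup E}}{W_S}\Big)^{1-1/\kappa}.$$
Since $(P_{S\cup E}/P_S)(W_{S\cup E}/W_S)=g_E$,
$$\mathbb P(A=S\cup E)\le2\rho_S^{1-1/\kappa}\,g_E\Big(\frac{W_{S\cup E}}{W_S}\Big)^{-1/\kappa}.$$
Lemmas 9 and 10 now give
$$\mathbb E\,2^{|A|}\le16(K+1)\Psi(R).$$

Next add $A$ and the variables of $\chi_A$ to the record. At most $2^{|A|}$ cliques lie inside $A$. Any other clique in $R\cup A$ has the form $S'\cup E'$, where $S'\in\mathcal C$ contains a vertex outside $A$ and $E'\subset A\setminus R$. The edges from that vertex to $E'$ are unlisted. By (★), the expected number of these cliques is at most
$$\Psi(R)\sum_{E'\subset A\setminus R}e^{-\kappa|E'|}\le\Psi(R)(1+e^{-\kappa})^K\le3\Psi(R).$$
Since $16(K+1)+3\le35K$, this proves (12).

**Step 3: One round.** Condition on the completed rounds and all variables inside the union $R$ of their replies. Let $A_1,\dots,A_M$ be the next replies. For $I\subset\{1,\dots,M\}$, put $R_I:=R\cup\bigcup_{i\in I}A_i$. Applying (12) successively to the calls in $I$ alone gives
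$$\mathbb E\,\Psi(R_I)\le(35K)^{|I|}\Psi(R).\tag{13}$$

For each clique in the union of $R$ and all the replies, choose an inclusion-minimal $I$ such that the clique lies in $R_I$. For every $i\in I$, the clique contains a *private* vertex $u_i\in A_i\setminus R_{I\setminus\{i\}}$. It is determined by $\mathbf u=(u_i)_{i\in I}$ and a clique in $R_I\setminus\mathbf u$. Therefore
$$\Psi(R_{\{1,\dots,M\}})\le\sum_I\ \sum_{\mathbf u\text{ private}}\mathbf 1\{\mathbf u\text{ is pairwise joined}\}\,\Psi(R_I\setminus\mathbf u).$$

Fix $I$ and a private tuple $\mathbf u$. No edge within $\mathbf u$ belongs to an earlier reply or to a reply indexed by $I$. Apply (★) to the record that lists those replies and every variable except these edges. This record determines $\Psi(R_I\setminus\mathbf u)$, while the indicator has conditional mean at most $e^{-\kappa\binom{|I|}2}$.

There are at most $K^{|I|}$ private tuples. Using (13) and $e^\kappa\ge\Lambda^2$,
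$$\frac{\mathbb E\,\Psi(R_{\{1,\dots,M\}})}{\Psi(R)}\le\sum_{j\ge0}(35MK^2)^je^{-\kappa\binom j2}\le\sum_{j\ge0}\Lambda^{j(2-j)}\le2\Lambda .$$
Multiplying over the $m$ groups and iterating from $\Psi(\emptyset)=1$ proves Proposition 5. □

### A.5 PROOF OF THE LOWER BOUND

Let $\mathcal D$ be the union of the sets $Q_A$ over cliques with $|A|\ge mK/3$. Let $\mathcal X$ be the closed $\sqrt d/250$-neighborhood of $\mathcal D$.

**Step 1: The data lie in $\mathcal X$.** At $\omega_0$, every vertex has $\ell_u\le-\frac n2\log(2\pi)<-\kappa K$. By (5), $f(A)<0$ for every nonempty pattern, so every pattern is safe over $\emptyset$. Hence $\Sigma_\emptyset=(1+g)^{mK}$, where $g$ is the standard Gaussian mass of the vertex cubes of one block. Markov's inequality gives $g\ge3/4$.

On $\mathcal R$, (10) gives $Z(\omega_0)\ge\Sigma_\emptyset/2$. By Hoeffding's inequality and $g/(1+g)\ge3/7$,
$$\mathbb E\big[\mu(\mathcal D^c)\mathbf 1_{\mathcal R}\big]\le\frac2{\Sigma_\emptyset}\sum_{|A|<mK/3}g_A=2\,\mathbb P\Big(\mathrm{Bin}\big(mK,\tfrac g{1+g}\big)<\tfrac{mK}3\Big)\le2e^{-mK/56}.$$
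Also, $\|\varepsilon_0\xi'\|\le\sqrt d/250$ except with probability $e^{-d/2}$. Thus
$$\mathbb E\,p_{\rm data}(\mathcal X^c)\le2e^{-mK/56}+2^{-d}+e^{-d/2}.\tag{14}$$

**Step 2: Core calls do not reach $\mathcal D$.** Fix $h$ and run the algorithm of Proposition 4. Condition on its internal randomness and its final record, including the variables inside $R_N$. These determine $\widetilde X$.

Let $V$ be the set of vertices outside $R_N$ whose cubes are within $\sqrt n/25$ of the corresponding block of $\widetilde X$. In each block, these cubes lie in a ball of radius $\sqrt n/20$, whose volume is at most $(2\pi e/400)^{n/2}$. Their presence probabilities therefore sum to at most
$$e^n(2\pi e/400)^{n/2}\le e^{-n/2}.$$
By (★) and Proposition 5,
$$\mathbb E\,\Psi(R_N\cup V)\le(1+e^{-n/2})^{mK}\,\mathbb E\,\Psi(R_N)\le2^m(2\Lambda)^{mN}\le2^{mK/8}.$$
The last inequality uses $\log_2(2\Lambda)\le\kappa$ and $K=900N\kappa$.

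Suppose $\operatorname{dist}(\widetilde X,\mathcal D)\le\sqrt d/125$, and let the clique $A$ witness this. Since $d\le2mKn$, at most $2mK/25$ of its cubes are farther than $\sqrt n/25$ from the corresponding block of $\widetilde X$. The others form a clique of size at least $mK/4$ in $R_N\cup V$. This forces $\Psi(R_N\cup V)\ge2^{mK/4}$, so Markov's inequality gives
$$\mathbb P\big(\operatorname{dist}(\widetilde X,\mathcal D)\le\sqrt d/125\big)\le2^{-mK/8}.\tag{15}$$

**Step 3: Union over head outputs.** Let $\widehat X_h$ be the output of the real sampler on the string $h$. Run all strings with the same tape and round-off variables. If $H\le mK/32$, then Proposition 4, Jensen's inequality, and (15) give
$$\mathbb P\big(\exists h:\operatorname{dist}(\widehat X_h,\mathcal X)\le\sqrt d/250\big)\le2^{-d}+2^H\sqrt{2\cdot2^{-mK/8}}\le2^{-d}+2\cdot2^{-mK/32}.\tag{16}$$

Add $p_{\rm data}(\mathcal X^c)$ to the conditional probability, given $G$, of the event in (16). By (14) and (16), this sum has mean at most $7e^{-mK/56}\le e^{-mK/60}$, using $mK\ge900\kappa\ge6300$. It is therefore at most $e^{-mK/120}$ with probability at least $1-e^{-mK/120}$ over $G$.

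Finally, $mK\ge d/(2N\lambda^2)$ and $\lambda=O(b)$. Choosing $c$ so that $\mathcal H\le mK/120$ proves Theorem 1. □

### A.6 PROOF OF THE MATCHING UPPER BOUND

We use the Poisson functional representation of Li & El Gamal (2018). Given independent samples $Z_1,Z_2,\dots$ from $Q$ and a law $P\ll Q$, one can select a random index $I$ such that $Z_I\sim P$ and
$$\mathbb E\log_2I\le\mathrm{KL}(P\|Q)/\log2+2 .$$
The index has a prefix code of length at most $2\log_2I+1$.

Take geometric variances $s_0=d>\dots>s_N=\varepsilon_0^2$, with $s_i=(1+\eta)s_{i+1}$. The assumption on $N$ gives $\eta\le2\log(d/\varepsilon_0^2)/N$. Let $U_i$ be $Y$ plus an independent Brownian motion at time $s_i$. Then $(U_i)$ is a Markov chain with $U_N\sim p_{\rm data}$, and
$$U_{i+1}\mid U_i,Y\ \sim\ N\Big(\frac{U_i+\eta Y}{1+\eta},\ \frac{\eta s_{i+1}}{1+\eta}I_d\Big).\tag{17}$$

Choose $t$ with $\varsigma^2/\alpha^2=s_i$. One evaluation at $(\alpha U_i,t)$ returns $\mathbb E[Y\mid U_i]$ plus round-off. Let $Q_i$ be (17) with $Y$ replaced by this answer. The sampler's tape specifies a sequence of proposals from $Q_i$. The head sends the index of one that has the true conditional law $P_i$ of $U_{i+1}$ given $U_i$. The initial point is selected in the same way from $N(0,dI_d)$, at divergence at most $9/2$.

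Put $\mathsf m_i:=\mathbb E\|Y-\mathbb E[Y\mid U_i]\|^2\le ds_i$. The I-MMSE identity (Guo et al., 2005) states that the derivative of the mutual information in the precision $1/s$ is half this mean-square error. Hence $I(Y;U_{i+1}\mid U_i)\ge\eta\,\mathsf m_{i+1}/(2s_i)$, and
$$\mathbb E\,\mathrm{KL}(P_i\|Q_i)=\frac\eta{2s_i}(\mathsf m_i+d4^{-b})-I(Y;U_{i+1}\mid U_i)\le\frac\eta{2s_i}(\mathsf m_i-\mathsf m_{i+1}+d4^{-b}).$$
Summation by parts bounds the sum over $i$ by
$$\frac{\eta d}2(1+N\eta)+\frac{d4^{-b}}{2\varepsilon_0^2}=O\Big(\frac{d\log^2d}N\Big).$$
The expected message length is thus $O(N+d\log^2d/N)$.

The run produces the exact sample $U_N$ unless the message exceeds $H$ bits or an evaluated state has norm above $2^b$. Markov's inequality bounds the first probability by $O(N+d\log^2d/N)/H$ and the second by $O(Nd^24^{-b})=O(1/d)$. This proves Proposition 2. □

### A.7 PROOF FOR THE STRUCTURED-ACCELERATION SAMPLER

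For Corollary 6(a), let $h$ encode the $3N+1$ coefficients and times in (6). Then $H\le4Nb$, and Theorem 1 applies after decreasing $c$. Use a head that selects a successful string whenever one exists.

For part (b), allow constants to depend on $a$. By (1) and (8), one step of (6) is $d^C$-Lipschitz in the state, coefficients, and times, for states of norm at most $d^a+1$ and coefficients bounded by $d^a$. This bound is uniform in $G$ and $b$.

Round the parameters of an allowed exact path to $b$ bits, and run it with round-off. With probability at least $1/2$, independently of the seed, all $N$ round-off vectors have norm at most $d^22^{-b}$. On this event, induction shows that the two paths stay within $d^{C'N}2^{-b}\le1/500$ of each other, for a sufficiently large $b=O(N\log d)$.

If an exact path ends within $\sqrt d/500$ of $\mathcal X$, its rounded version therefore ends within $\sqrt d/250$ on this event. By part (a), the seeds admitting such an exact path have probability at most $2d^{-2}$. The condition of part (a) becomes $N^5\log^3d\le c_ad$. □

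### A.8 LIMITATIONS

**Worst-case scope.** The hard law is random, has exponentially many components, and depends on $N$ and $b$. We do not claim that it resembles image data or has a small velocity network. The results are compatible with large practical gains from fitted coefficients and schedules.

**Precision.** The sharp exponent is proved for independent Gaussian round-off and polylogarithmic $b$. The factor $b^{3/2}$ is not claimed to be optimal. Without round-off, we prove only the weaker exponent of Corollary 6(b), for the update (6).

**Cost of the head.** The model charges for the head's output and not for its computation. This strengthens the lower bound. It also makes Proposition 2 an information-theoretic statement, since its head need not be efficient or learnable.
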